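# ARM-ACQUIRING BANDITS WITH DEPENDENT ARRIVALS

Claude

*Autonomous unpublished manuscript*

New projects, with independently drawn initial states, join a discounted bandit in numbers which form a stationary ergodic sequence with uniformly exponential conditional tails. If the numbers are independent then, by Whittle's theorem, a Gittins index policy is optimal. We show that for every other such sequence, and every discount factor in (0, 1), there is a finite-state bandit with rational data which has no computable optimal policy. For computable arrival laws and discount factors we determine the worst-case degree of noncomputability exactly.

*Key words and phrases.* Multiarmed bandit, allocation index, dependent arrivals, register machine.

**1. Introduction.** In a multiarmed bandit a controller divides time among several projects. Each project is a Markov chain which pays a reward and moves when worked on, and is otherwise frozen. Gittins and Jones (1974) found that discounted reward is maximised by ranking the states once and for all, and always choosing a project of highest rank. Whittle (1981), following Nash (1973), proved that a ranking still suffices when new projects keep arriving, provided that the successive batches are independent and identically distributed. The population is then unbounded, and yet the optimal policy can be written on a finite list.

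Real arrivals are seasonal, or come in bursts, and one naturally asks how far independence can be relaxed. One might hope for an index which depends also on a forecast of arrivals. Failing that, one might hope for some more elaborate rule, at least when the dependence is weak.

We show that neither hope is justified. Consider any stationary ergodic sequence of arrival numbers which satisfies the tail condition (1) below, as all bounded sequences do. Unless its terms are independent, there is a finite-state bandit, fed by this sequence, for which no algorithm produces optimal decisions (Theorem 2). Indeed, the better of two given projects can be made to depend on the number of projects of a third kind through any prescribed computation (Theorem 1). Within this class of arrival sequences, then, Whittle's hypothesis cannot be weakened at all, even if the conclusion is weakened from "an index policy is optimal" to "a computable policy is optimal".

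The projects are tailored to the arrival law and the discount factor, and the differences in reward at stake are very small. The result concerns exact optimality. When the data are computable one can compute policies as near optimal as desired, and Theorem 3 identifies what more is needed to compute an optimal one.

Proofs and extensions of the index theorem for open processes have been given by Varaiya, Walrand and Buyukkoc (1985), Weiss (1988) and Lai and Ying (1988); see Scully and Terenin (2025) for a survey of the index. On the negative side, Berry and Fristedt (1985) show that the closed theorem depends on geometric discounting, and Banks and Sundaram (1994) that it fails under switching costs. These results exclude indices but not algorithms. Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard and that the control of certain queueing networks is EXP-complete; their problems are still decidable.

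Two of our devices are borrowed. Gamarnik (2002) and Gamarnik and Katz (2009) make queues simulate register machines, and deduce that stability is undecidable. There the scheduling rule is prescribed as part of the construction. Nachbar and Zame (1996) use recursively inseparable sets to obtain discounted repeated games in which a computable strategy has no computable best response. The difficulty in our case is that we may prescribe neither the rule nor the arrival numbers, and the projects do not interact. The simulation has to be forced by optimality alone, from a dependence about which we know only that it exists.

The idea is as follows. If a new project may, very rarely, supersede all others, then the worth of an investment repaid over the next few periods depends on the forecast of arrivals. It can therefore pay to hold a valuable project until the forecast improves. The project being held sets the value of the future, and this value determines how much risk the controller will accept in opening the next project. So each project selects its successor, much as one instruction of a program selects the next.

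**2. Formulation.** A *stream* is a stationary ergodic sequence $\{Z_t;\ -\infty<t<\infty\}$ of vectors of nonnegative integers, of fixed length. The first coordinate $\xi_t$ is the number of projects arriving at time $t$. Any others represent further observations, such as the state of an environment.

The controller starts at time 0, and at time $t$ has seen the word $Z_1,\dots,Z_t$. We write $E_t$ for expectation given this word, and $E_t^*$ for expectation given $\{Z_s;\ s\le t\}$. Words of probability zero are disregarded. We assume throughout that, for some constants $\theta>1$ and $C_0$,

$$E_t^*\,\theta^{\xi_{t+1}}\le C_0\quad\text{a.s.}\tag{1}$$

This covers bounded arrivals, and Poisson arrivals modulated by a finite Markov chain. The stream is *memoryless* if $\xi_{t+1}$ is independent of $\{Z_s;\ s\le t\}$. When $Z_t=\xi_t$, this says that the $\xi_t$ are independent.

A *bandit* consists of a finite set $X$ of project states, a transition matrix on $X$, a reward function $R$, and an entry distribution on $X$. It is *rational* if all these data are rational. Arriving projects take their states independently from the entry distribution. At each time the controller either idles, for reward zero, or works on a project in some state $u$. In the latter case $R(u)$ is received and that project alone moves, to a state $u'$. The random draws for entries and moves are independent of each other and of the stream. Rewards are discounted by $\beta\in(0,1)$.

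A *population* $n$ lists the number of projects in each state, and $e(u)$ denotes a single project in state $u$. Let $W_t$ be the population arriving at $t$. The maximal expected reward $V_t(n)$, which is a function also of the observed word, is the unique bounded solution of

$$V_t(n)=\max_u Q_t(n,u),\qquad Q_t(n,u)=R(u)+\beta E_tV_{t+1}\big(n-e(u)+e(u')+W_{t+1}\big),\tag{2}$$

with the obvious term for idling (Blackwell (1965)). An action is *optimal* if it attains this maximum. A policy falls short of $V_0$ by

$$E\sum_t\beta^t\,[V_t(n_t)-Q_t(n_t,u_t)],\tag{3}$$

so it is optimal exactly when it almost surely uses optimal actions.

A *history* records the observations, entry states, actions and moves so far. A *computable policy* is an algorithm which returns an action when given the initial population and the history. Unless a particular initial population is specified, "optimal" means optimal from all of them.

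Whittle (1981, Theorem 3) shows that, when the $W_t$ are independent and identically distributed and nothing else is observed, a *priority rule* is optimal. That is, one fixes a ranking of the states and of idling, and takes the highest option available. His reward function satisfies (2) for any memoryless stream, so the conclusion holds for all such streams.

We need two standard facts about computation.

First, a *register machine* has finitely many registers holding nonnegative integers, and a finite program. An instruction either increments a register, or tests a register and decrements it if it is positive, branching on the result, or halts. For any disjoint recursively enumerable sets $S_0,S_1$ there is a machine which, given $m$ in an input register and zero in the others, reaches an instruction $\mathrm{HALT}_s$ if $m\in S_s$, and otherwise runs for ever (Minsky (1967)).

Second, let $T_s$ be the set of indices of Turing machines which halt on empty input with output $s$. A *separator* is a set containing $T_0$ and disjoint from $T_1$. By a theorem of Kleene, no separator is recursive (see Rogers (1967)).

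In Sections 3–6 we fix $\beta$ and a stream which is not memoryless.

**3. Forecasts.** By (1) the conditional moments $E_t^*\binom{\xi_{t+1}}{d}$ are bounded for each $d$, and together determine the conditional law of $\xi_{t+1}$. There is therefore a least $d\ge1$ for which this moment is not constant. Put $\mu_t=(-1)^dE_t\binom{\xi_{t+1}}d$. Taylor's theorem gives, as $p\downarrow0$,

$$E_t(1-p)^{\xi_{t+1}}=\phi(p)+p^d\mu_t+O(p^{d+1}),\tag{4}$$

where $\phi(p)=1+O(p)$ is not random. All our error terms are uniform in $t$ and in the observed word. With $q=\beta/2$, define

$$f_t=b\sum_{k\ge0}q^kE_t\mu_{t+k},\qquad L_t=\sum_{k\ge1}\beta^k2^{1-k}E_t(1-p)^{\xi_{t+1}+\cdots+\xi_{t+k}}.\tag{5}$$

A star on a process will mean that $E_t$ is replaced by $E_t^*$ throughout its definition, which makes the process stationary. We choose the constant $b>0$ so that $|f_t|$ and $|f_t^*|$ are at most $\frac14$.

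LEMMA 1. *There are numbers $A=A(p)$ and rationals $H=H(p)$ such that, as $p\downarrow0$, $H\to\infty$ and*

$$HL_t=A+f_t+O(p).\tag{6}$$

PROOF. We have $L_t=qE_t[(1-p)^{\xi_{t+1}}(2+L_{t+1})]$. Let $\lambda$ solve $\lambda=q\phi(p)(2+\lambda)$. Then (4) gives

$$L_t-\lambda=\frac{2q}{1-q}\,p^d\mu_t+qE_t[(1-p)^{\xi_{t+1}}(L_{t+1}-\lambda)]+O(p^{d+1}).$$

Since $q<1$, it follows that $L_t-\lambda=O(p^d)$. The factor $(1-p)^{\xi_{t+1}}$ may therefore be deleted at a cost $O(p^{d+1})$. Iteration yields

$$L_t-\lambda=\frac{2qp^d}{b(1-q)}f_t+O(p^{d+1}).$$

Take $H$ within $p$ of $b(1-q)/(2qp^d)$, and $A=H\lambda$. □

Let $D$ be an independent duration with $P(D=k)=2^{1-k}$ for $k\ge2$. For a bounded adapted process $x$ write

$$\bar x_t=\beta E_tx_{t+1},\qquad \hat x_t=E_t[\beta^Dx_{t+D}].$$

Given constants $|a|\le\frac14$ and $\delta>0$, put $g_t=f_t-a$. Let $U$ and $Y$ be the unique bounded solutions of

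$$U=\max(g,\bar U),\qquad Y=\max(g-\delta,\bar Y).\tag{7}$$

These are the values of the options to collect $g_t$, or $g_t-\delta$, at most once. Plainly $0\le Y\le U\le\frac12$. Define further

$$\Delta_t=E_t[\beta^D(Y-\bar Y)_{t+D}],\qquad \psi=\min\{\Delta,\ (g-\bar U-2\delta)^+\},\qquad \chi=\min\{\bar U-g-2\delta,\ \bar\psi\}.$$

Given a further constant $c>0$, call time $t$ *ripe* if $g_t-\bar U_t>2\delta$, and *slack* if $\chi_t>3c$. At a ripe time the option should clearly be exercised. At a slack time it should clearly be held, but the next time may well be ripe.

LEMMA 2. *One can choose $a$, and positive rationals $\delta$ and $c$, so that almost surely there are infinitely many ripe times and infinitely many slack times.*

PROOF. Consider first the starred processes. Since $f_t^*=b\mu_t^*+qE_t^*f_{t+1}^*$ and $\mu^*_0$ is not constant, neither is $f_0^*$.

Raising $a$ by $\eta$ lowers $U^*$ by at most $\eta$, and so lowers $g^*-\bar U^*$ by at least $(1-\beta)\eta$. The events $\{g_0^*=\bar U_0^*\}$ for different $a$ are thus almost surely disjoint, and only countably many have positive probability. Choose $a$ strictly between the essential bounds of $f_0^*$, and such that this event is null.

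Now $g_0^*<\bar U_0^*$ with positive probability, since $g_0^*$ can be negative. Also $g_0^*>\bar U_0^*$ with positive probability. For otherwise $U^*=\bar U^*$, so that $EU_0^*=\beta EU_0^*=0$, although $g_0^*$ can be positive. By ergodicity there is a positive probability of passing from the first case to the second in one step. Hence, for a small rational $\delta>0$,

$$P(\bar U_0^*-g_0^*>2\delta,\ \ g_1^*-\bar U_1^*>2\delta)>0.\tag{8}$$

Whenever $g_t^*-\bar U_t^*>2\delta$ we have $Y_t^*-\bar Y_t^*>\delta$. This happens infinitely often, so $\Delta^*_1>0$ almost surely. Thus $\psi_1^*>0$ on the event in (8), and $P(\chi_0^*>3c)>0$ for a small rational $c>0$.

It remains to remove the stars. Say that a bounded process $x$ *settles* if $E|x_t-x_t^*|\to0$. For any bounded stationary process $x^*$ adapted to the infinite past, martingale convergence gives

$$E|E_tx_t^*-x_t^*|=E\,|E(x_0^*\mid Z_{1-t},\dots,Z_0)-x_0^*|\to0.$$

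Hence $\mu$ settles, and if $x$ settles then so does $E_tx_{t+1}$. The property is also preserved by Lipschitz combinations and by uniform limits. The solutions of (7) are uniform limits of iterates from zero, so all the processes defined above settle.

Suppose that $x$ settles and $P(x_0^*>\eta)>0$. Take $\eta'>\eta$ with $P(x_0^*>\eta')>0$. For any $N$,

$$P(x_s\le\eta\text{ for all }s\ge t)\le P\big(\max_{0\le s\le N}x_s^*\le\eta'\big)+\sum_{s=t}^{t+N}P(|x_s-x_s^*|>\eta'-\eta).$$

Let $t\to\infty$ and then $N\to\infty$. By ergodicity the right side tends to zero, so $x_t>\eta$ infinitely often, almost surely. Apply this to $g-\bar U$ and to $\chi$. □

We fix these constants. Necessarily $2\delta$ and $3c$ are less than $\frac12$.

**4. The nominal process.** We first study a simplified process whose rewards depend on $g_t$ directly.

A *scheme* specifies a finite set of *dormant* states, each with a *level* in $\{0,\dots,J\}$. Some of them, at least one, are designated *sources*. Each dormant state has its own finite set of *successors*, which are called *active* states. A dormant state with no successor is a *trap*. Each active state has a *pointer* $i\in\{1,\dots,J\}$ and a *destination*, which is a dormant state or the *spent* state.

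Choose an integer $\Lambda\ge\max\{2/\delta,\ 4(J+1)/c\}$, and put

$$\kappa=\frac c{J+1},\qquad\gamma=\min(\delta,\kappa/2).$$

An active state with pointer $i$ has *weight* $v=\Lambda^i/2$. Note that $v\ge1$ and $v\delta\ge1$.

In the *nominal process* arrivals are distributed uniformly over the sources. At a decision time $t$ the controller may idle for one period, or carry out one of three operations, which cannot be interrupted.

- *Open* a dormant project of level $j$. This takes one period and pays $-c-\kappa j$. With probability $\kappa\Lambda^{-j}$ the whole process ends. Otherwise the project becomes *ready*.
- *Launch* a ready project. This pays $g_t-\delta$ and ends the process.
- *Sell* an active project of weight $v$. This pays $vg_t$, takes an independent time $D$, and sends the project to its destination.

Let $i$ denote the pointer of the active project, with $i=0$ if there is none. A population is *regular* if it has at most one active and at most one ready project, and if, when none is ready, it has a dormant project of level at least $i$.

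LEMMA 3. *In a regular population of the nominal process, an action which breaks one of the following rules is worth at least $\gamma$ less than the best action.*

(a) *If a project is ready, do not open. If a project is also active, do not launch.*

(b) *If a project is ready and the time is ripe, do not idle.*

(c) *Open only a project whose level is least among those of the dormant projects present with level at least $i$.*

(d) *If a project is active, none is ready, and the time is slack, then open a project.*

PROOF. With no active project, the only possible gain is from one launch. The value is therefore at most $Y_t$. It equals $Y_t$ if a project is ready, and is at most $\bar Y_t$ if none is.

With one active project, of weight $v$, let $G$ be the bounded solution of

$$G=\max(vg+\hat Y,\ \bar G).$$

Since $0\le\hat Y\le\hat U\le U$, we have

$$vU\le G\le(v+1)U.\tag{9}$$

If continuation values are bounded by $G$ and $Y$, then idling, opening, launching and selling yield at most $\bar G$, $\bar G-c$, $g-\delta$ and $vg+\hat Y$ respectively. None of these exceeds $G$, so the value is at most $G_t$. It equals $G_t$ if a project is ready, since one can sell and then launch at the best times.

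Rule (a) now follows. With a ready project present an opening loses at least $c$. If a project is also active then a launch yields $g-\delta\le G-\delta$.

For (b), suppose the time ripe. With no active project, idling yields $\bar Y\le\bar U<(g-\delta)-\delta$. With an active project it yields

$$\bar G\le v\bar U+\tfrac12\le vg-2v\delta+\tfrac12\le G-1.\tag{10}$$

For (c) we may suppose that no project is ready. Put $C=\bar G_t$ if a project is active, and $C=\bar Y_t$ otherwise. Opening at level $j$ is worth exactly

$$C-c-\kappa\,(j+\Lambda^{-j}C).\tag{11}$$

In both cases $0\le C\le\Lambda^i/2$. So for $j\ge i$ the bracket in (11) lies in $[j,j+\frac12]$, and the least available such level beats the others by at least $\kappa/2$.

Levels $j<i$ arise only when a project is active. If $\bar U_t\le c/2$ then, by (9), any opening is worth at most $v\bar U_t-c/2$, whereas waiting to sell yields at least $v\bar U_t$. If $\bar U_t>c/2$ then $C\ge c\Lambda^i/4$. The bracket for $j<i$ is then at least $c\Lambda/4\ge J+1$, and the loss is again at least $\kappa/2$.

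For (d), let $V'$ be the value with an active project and none ready, whatever the dormant projects. A sale leaves neither an active nor a ready project, so

$$V'\le\max(vg+\hat Y-\Delta,\ \bar G)\le G-\psi.$$

The last step uses (10), together with the facts that $\psi\le\Delta\le\frac12$ and that $\psi$ vanishes except at ripe times. At a slack time, then, idling is worth at most $\bar G-\bar\psi<\bar G-3c$. Selling is worth at most $vg+\frac12\le v\bar U-1\le\bar G-1$. By (11), the opening prescribed in (c) is worth at least $\bar G-2c$. □

**5. Realisation as a bandit.** We now turn a scheme into a true bandit. It differs from the nominal process chiefly in that a launch makes the project active with a small probability $\varepsilon$.

Each dormant state $x$ is given a ready state $x'$ and a launching state $x^\circ$. Each active state $y$ is given a selling state $y^\circ$. There are two further states, $\dagger$ and $*$. Put $\varepsilon_x=0$ if $x$ is a trap, and $\varepsilon_x=\varepsilon$ otherwise.

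| State | Reward | Next state |
|---|---|---|
| spent | $0$ | spent |
| $x$, of level $j$ | $-c-\kappa j-\kappa\Lambda^{-j}\beta H_0/(1-\beta)$ | $\dagger$ with probability $\kappa\Lambda^{-j}$, otherwise $x'$ |
| $x'$ | $-\delta-A-a-(1-\varepsilon_x)E(\beta^D)H_0/(1-\beta)$ | $x^\circ$ |
| $x^\circ$ | $H$ | $x^\circ$ with probability $\frac12$, a uniformly chosen successor of $x$ with probability $\varepsilon_x/2$, otherwise $\dagger$ |
| $y$, of weight $v$ | $-v(A+a)$ | $y^\circ$ |
| $y^\circ$ | $vH$ | $y^\circ$ with probability $\frac12$, otherwise the destination of $y$ |
| $\dagger$ | $H_0$ | $\dagger$ |
| $*$ | $K$ | $*$ |

An arrival is in state $*$ with probability $p$, and otherwise in a uniformly chosen source. The numbers $A,H$ are those of Lemma 1, and $H_0,\varepsilon,p$ are positive rationals to be chosen. Irrational rewards are rounded to rationals within $p$, equal values being rounded alike. Lastly, $K$ is an integer exceeding all other rewards in absolute value.

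Call the states $x^\circ$, $y^\circ$ and $\dagger$ *committed*. We identify work on a spent project with idling, and use the words open, launch and sell for work on dormant, ready and active projects.

LEMMA 4. *One can choose $H_0,\varepsilon,p$ so that the following hold whenever no project in state $*$ is present.*

(i) *If exactly one project is committed, the only optimal action is to work on it.*

(ii) *If none is committed and the population is regular, every optimal action obeys rules* (a)–(d).

PROOF. Let $\tau$ be the time at which $*$ first arrives. From then on it is optimal to work on that project for ever. This contributes an amount independent of earlier decisions, so we need count only rewards before $\tau$.

Let $\rho$ exceed by 1 a bound on the absolute nominal rewards. Fix $H_0>\rho/(1-\beta)$, and fix $\varepsilon<1$ with $\varepsilon\rho/(1-\beta)<\gamma/4$. We shall take $p$ small.

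We convert rewards into waiting costs, as in the relation between bandit and tax problems (Varaiya, Walrand and Buyukkoc (1985)). For committed $u$, let $B_t(u)$ be the expected discounted reward from working on that project from time $t$ until it ceases to be committed or $\tau$ occurs. Put $B_t(u)=0$ for other states. Define the *net reward* and *waiting cost*

$$\begin{aligned}r_t(u)&=R(u)-B_t(u)+\beta E_t[(1-p)^{\xi_{t+1}}B_{t+1}(u')],\\ \omega_t(u)&=B_t(u)-\beta E_t[(1-p)^{\xi_{t+1}}B_{t+1}(u)].\end{aligned}$$

The sum of $B_t$ over the population grows at most linearly in $t$, and new arrivals add nothing to it. Telescoping therefore shows that, from any starting point, the expected reward before $\tau$ is a quantity independent of the policy plus

$$E\sum_{t<\tau}\beta^t\Big[r_t(u_t)-\sum\omega_t(u)\Big].\tag{12}$$

Here discounting is measured from the starting point, and the inner sum is over the projects not worked on.

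For committed $u$ we have $r_t(u)=0$, and for uncommitted $u$ we have $\omega_t(u)=0$. Also $\omega_t(\dagger)=H_0$ and $B_t(\dagger)=H_0/(1-\beta)+O(p)$. For a launching or selling state $u$,

$$B_t(u)=R(u)(1+O(p))/(1-q)+O(1),$$

so $\omega_t(u)\to\infty$ uniformly as $p\downarrow0$. Thus for small $p$ every committed project has waiting cost at least $H_0$.

Consider an uninterrupted launch or sale begun at $t$. The expected discounted number of periods spent in the launching or selling state before $\tau$ is $L_t$. By (6) and the table, the net rewards of opening, launching and selling are therefore

$$-c-\kappa j+O(p),\qquad g_t-\delta+O(p),\qquad vg_t+O(p).\tag{13}$$

For small $p$ they are bounded by $\rho$.

Suppose that exactly one project is committed. To work on it as long as it remains so, and then idle, makes (12) zero. Any other first action makes (12) at most $\rho/(1-\beta)-H_0<0$. This proves (i).

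Starting with no committed project, we may thus confine attention to policies which never interrupt one. Launches and sales then take a time distributed as $D$, no waiting costs are paid, and entry to $\dagger$ ends all net rewards.

Run this process and the nominal one with the same stream, durations, moves and entry states, except that in the bandit each entry state is independently overwritten by $*$ with probability $p$. A policy for either can be copied in the other until $\tau$ or the end of the first launch. That launch produces an active project with probability at most $\varepsilon$. Moreover

$$E_t\beta^{\tau-t}\le p\sum_{k\ge1}\beta^kE_t\xi_{t+k}=O(p).$$

Together with (13), this shows that the values of any first action in the two processes differ by at most $\varepsilon\rho/(1-\beta)+O(p)$, uniformly in the population. For small $p$ this is less than $\gamma/2$, and (ii) follows from Lemma 3. □

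**6. Programs.** A register will be represented by the number of projects in one dormant state. Such a project cannot know which instruction called for it, so we need a normal form.

LEMMA 5. *Every register machine can be simulated by one in which each register is tested by exactly one instruction.*

PROOF. For each original test instruction $k$ and each outcome $s\in\{0,1\}$, introduce registers $F_k^s$ and $I_k^s$, initially zero. Replace $k$ by instructions which increment $F_k^0$ and $F_k^1$ and then jump to a single shared test of the register concerned.

If that test has outcome $s$, pass to *scan $s$*. This is one fixed chain of tests of all the registers $F_k^s$, which stops at the positive one and clears it. Having found $k$, test $I_k^s$. If it is zero, increment $I_k^{1-s}$ and pass to scan $1-s$. If it is positive, and so is now cleared, go to the instruction which originally followed outcome $1-s$ of $k$.

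After outcome $s$ the machine thus performs scan $s$, then scan $1-s$, and then takes the branch for outcome $s$, with all the new registers again zero. Any register which is never tested can be given an unreachable test. □

Fix disjoint recursively enumerable sets $S_0,S_1$, and a machine for them in this form. We add three kinds of instruction. SKIP and FORK simply pass to the next instruction, and COIN passes at random to one of two. We insert a SKIP after every increment and after FORK, and consider two programs.

- *Program I* consists of a SKIP, then FORK, then the machine.
- *Program II* is the same, except that before FORK there is a loop, controlled by a COIN, which increments the input register an arbitrary number of times.

In both programs FORK is executed at most once.

To form a scheme, put a trap at level 0 and give each instruction a block of consecutive levels. The last level of each block holds a trap. These traps, and the one at level 0, are called *guards*. The levels before the guard are filled, in order, as in the table. "Pointing to $k$" means having a successor whose pointer is the first level of the block of $k$. Destinations are spent unless stated.

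| Instruction | States before the guard |
|---|---|
| SKIP, go to $k$ | a source pointing to $k$ |
| increment $r$, go to $k$ | a source pointing to $k$, with destination $r$ |
| test $r$, go to $k$ if positive and $k'$ if zero | the *register state* $r$, pointing to $k$; then a source pointing to $k'$ |
| COIN, go to $k$ or $k'$ | a source with two successors, pointing to $k$ and $k'$ |
| FORK, go to $k$ | states $u_0,u_1$ on the same level, both pointing to $k$, with destinations $w_0,w_1$ respectively |
| $\mathrm{HALT}_s$ | a trap $w_s$ |

Realise this scheme by Lemma 4. Let $n^0$ have one project in each guard, one in each of $u_0$ and $u_1$, one spent project, and one in the launching state of the source of the initial SKIP. The process starts from $n^0+m\,e(r_0)$, where $r_0$ is the state of the input register.

A *checkpoint* is a time before $\tau$ at which one project is active and none is ready or committed. Its *instruction* is the one to whose block the active project points. The *content* of register $r$ is the number of projects in state $r$, plus one if the active project is destined for $r$. Checkpoints separated only by idling count as the same step of the program.

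LEMMA 6. *Suppose that all actions are optimal, except that either $u_0$ or $u_1$ may be opened at a* FORK *checkpoint.*

(i) *Successive checkpoints follow an execution of the program. A project other than a guard is opened only at a checkpoint whose instruction has that project's state in its block.*

(ii) *From the start, or from the opening of a project which is not a trap, any given finite continuation of the execution is followed with positive probability, with each new checkpoint reached at a slack time.*

PROOF. We apply Lemma 4. The arrival of $*$, or an entry to $\dagger$, prevents all further openings and checkpoints, so for (i) we may ignore these events.

Consider a checkpoint at which all guards are present, as they are at the first. The population is regular. If the active project is sold before anything is opened, then by (c) only the guard at level 0 can be opened next.

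Otherwise any project opened is, by (c), the first available in the current block. By (a), the only way forward is then to sell the active project and afterwards launch the ready one. If a trap was opened, there can be no further opening or checkpoint. If not, the launch may lead to a new checkpoint, with all guards still present.

Register states receive projects only through sales, and the active project has a destination other than spent only when the current instruction is a SKIP. At a test, therefore, the register state is occupied exactly when the content is positive. It follows from the table that opening the first available project executes the instruction correctly, unless that project is a trap. This proves (i).

For (ii), extend the observed word to an infinite sequence, all of whose initial words have positive probability, and along which ripe times, slack times and arrivals all occur infinitely often. This is possible by Lemma 2 and ergodicity. Along this sequence we specify the other chance events as follows.

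No arrival is in state $*$, and no opening leads to $\dagger$. After an opening, rules (a) and (b) force a sale by the next ripe time; let it take two periods. They then force a launch by the next ripe time. Let this launch, or the one in progress at the start, last until a project has arrived, and end at a slack time in the desired successor. Let the arrival be in the source state of the next block, if that block has one.

By (c) and (d), the next instruction is then executed at once, unless it is a HALT. Repeating this a finite number of times gives a finite history of positive probability. □

LEMMA 7. *At a* FORK *checkpoint reached as in Lemma 6, with $m$ in the input register, $Q_t(n,u_0)-Q_t(n,u_1)$ is positive if $m\in S_0$, negative if $m\in S_1$, and zero otherwise.*

PROOF. Let $\sigma$ be the involution of $X$ which exchanges $u_0$ with $u_1$, exchanges their ready, launching, active and selling states, and exchanges $w_0$ with $w_1$. It fixes the entry distribution and the present population. It also preserves the rewards and transition probabilities of every state except $w_0$ and $w_1$.

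Suppose that $m\notin S_s$. Let $\pi$ open $u_s$ and continue optimally. By Lemma 6(i), $\pi$ never reaches $\mathrm{HALT}_s$, and so never opens a project in state $w_s$. It never opens $u_{1-s}$, so the state $w_{1-s}$ remains empty. The image of $\pi$ under $\sigma$ is therefore a policy $\pi'$ which begins by opening $u_{1-s}$ and earns exactly the same expected reward. Hence

$$Q_t(n,u_{1-s})\ge Q_t(n,u_s).\tag{14}$$

If $m$ is in neither set, (14) holds for both values of $s$ and gives equality.

Suppose now that $m\in S_{1-s}$. By Lemma 6(ii), with positive probability $\pi$ reaches a checkpoint for $\mathrm{HALT}_{1-s}$ at a slack time. Finding $w_{1-s}$ empty, it opens the guard of that block. On the corresponding history $\pi'$ opens the same guard. But under $\pi'$ the state $w_{1-s}$ is occupied, so this action breaks rule (c) and is not optimal. By (3), inequality (14) is strict. □

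**7. Noncomputability of the optimal policy.**

THEOREM 1. *Let a stationary ergodic stream satisfy* (1) *and not be memoryless, and let $0<\beta<1$. Let $S_0,S_1$ be disjoint recursively enumerable sets of nonnegative integers. Then there are a rational bandit with rewards in $[0,1]$, states $u_0,u_1,r_0$, a population $n^0$ and a finite history $h$ with the following properties for every $m\ge0$.*

*From the population $n^0+m\,e(r_0)$, every optimal policy generates $h$ with positive probability. The set of optimal actions at the end of $h$ is*

$$\{u_0\}\ \text{ if } m\in S_0,\qquad\{u_1\}\ \text{ if } m\in S_1,\qquad\{u_0,u_1\}\ \text{ otherwise.}$$

*The number of project states depends only on $S_0$ and $S_1$.*

PROOF. Use Program I. By Lemma 2 there is a word of positive probability whose length $t_0\ge1$ is a slack time. Let $h$ be the history in which this word is observed, all arrivals are in one fixed source state, and the initial launching project is worked on throughout, becoming active at $t_0$.

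These actions are forced by Lemma 4(i), so $h$ has positive probability under every optimal policy. It ends at a FORK checkpoint. By rules (c) and (d), only $u_0$ and $u_1$ can then be optimal, and Lemma 7 decides between them.

Finally replace $R$ by $(R+K)/(2K)$, which lies in $[0,1]$. A spent project is always present. Work on it now strictly dominates idling and takes over its role, and the optimal actions are otherwise unchanged. □

THEOREM 2. *For a stationary ergodic stream satisfying* (1), *and any $0<\beta<1$, the following are equivalent.*

(i) *The stream is memoryless.*

(ii) *Every bandit has an optimal priority rule.*

(iii) *Every rational bandit with rewards in $[0,1]$ has a computable optimal policy.*

*Suppose that these fail, and that the words of positive probability form a recursively enumerable set. Then there are such a bandit and a single initial population from which no computable policy is optimal.*

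PROOF. Whittle's theorem shows that (i) implies (ii). A priority rule is a finite table, so (ii) implies (iii).

If (i) fails, apply Theorem 1 to $T_0,T_1$. For any deterministic optimal policy, the set of $m$ for which it chooses $u_0$ after $h$ is a separator. The policy is therefore not computable. Since $h$ is one fixed finite object, no computability assumption on the stream or on $\beta$ is needed.

For the last assertion use Program II for $T_0,T_1$, with initial population $n^0$ and rewards rescaled as before. Suppose that a computable policy were optimal from $n^0$. We could then enumerate the histories which have positive probability under it.

Given $m$, search for such a history in which the policy opens $u_0$ or $u_1$ with $m$ projects in state $r_0$. By Lemma 6(ii) and rules (c) and (d), the search succeeds. By Lemmas 6(i) and 7, the project opened is $u_s$ whenever $m\in T_s$. This again computes a separator. □

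The same example excludes rankings which vary with time and with the whole record of arrivals, whether computable or not. At the end of $h$ the same states are available for all $m\ge1$, so such a ranking would make the same choice for all of them.

We next show that the lower bound is exact. Call the stream *computable* if the probabilities of words can be computed to any prescribed accuracy.

THEOREM 3. *Let the stationary ergodic stream satisfy* (1), *and let both it and $\beta\in(0,1)$ be computable.*

(i) *Every rational bandit has, for each $\eta>0$, a computable policy within $\eta$ of optimal. It also has an optimal policy computable from any given separator.*

(ii) *If the stream is not memoryless, there is a rational bandit for which an oracle computes an optimal policy if and only if it computes a separator.*

PROOF. Truncate the horizon, and restrict the observations within it to a finite set carrying nearly all the probability. Since rewards are bounded, the resulting error can be made effectively as small as desired. For a given initial population there remain finitely many policies, whose values are computable. This gives the first assertion.

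The same truncation shows that $Q_t(n,u)$, multiplied by the probability of the observed word, is computable to any accuracy, uniformly in the word, $n$ and $u$. Given two available actions, we can therefore write down a Turing machine which approximates their values. It halts with output 0 if it finds the first strictly better, and with output 1 if it finds the second strictly better.

Retain the first action if the index of this machine lies in the separator, and the second otherwise. The action retained is never the worse of the two, so finitely many comparisons yield an optimal action. This proves (i).

Assertion (ii) follows from (i) and the bandit used for the equivalence in Theorem 2. □

The oracles in (ii) are those of *PA degree*, that is, those which compute a complete consistent extension of Peano arithmetic. Some of them are strictly weaker than the halting problem (Jockusch and Soare (1972)).

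The proof also shows that, for computable data, strict preference between two actions is a recursively enumerable relation. So Theorem 1 realises every pattern of preference between two actions, as a function of $m$, that such data could produce.

**8. An example.** Let $Z_t=\xi_t$ be a stationary Markov chain on $\{0,1\}$ which repeats its last value with probability $(1+\nu)/2$, where $0\le\nu<1$. For $\nu=0$ the arrivals are independent, and every bandit has an optimal priority rule.

For $\nu>0$ we have $d=1$, and $f_t$ is a decreasing affine function of $\xi_t$ for $t\ge1$. Take $a$ midway between its two values. Then $g_t=\bar g>0$ after a period with no arrival, and $g_t=-\bar g$ after an arrival, where $\bar g$ here denotes a constant. Since $0\le\bar U_t\le\beta\bar g$, for small $\delta$ and $c$ the ripe times are those without an arrival and the slack times are those with one. The controller holds an active project while arrivals continue, and uses the wait to open its successor.

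However small $\nu>0$ may be, Theorem 2 gives a rational bandit, and a single initial population, from which no computable policy is optimal.

The complexity is not confined to cases in which the two actions can tie. Take $S_0$ to be the primes and $S_1$ their complement. Theorem 1 then gives a bandit in which the optimal action after $h$ is always unique. It is $u_0$ exactly when the number of projects waiting in state $r_0$ is prime. Any other decidable set, however costly to decide, can take the place of the primes.
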